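# Lifted Marginal MAP Inference by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting rules allow inference in a relational model to be carried out on a much smaller model. For marginal-MAP (MMAP) inference in Markov logic, Sharma et al. (2018) showed that (1) some solution treats all constants of a *Single Occurrence for MAX* (SOM) class alike, and (2) the domain of a *SOM-R* class can be replaced by one constant. Their proof uses four problem transformations, a continuous relaxation and an induction. We prove both theorems in full from one factorization and one application of the inequality of arithmetic and geometric means. Given any assignment, copy the truth values attached to one constant onto all the other constants. Averaged over the choice of constant, this does not lower the MMAP objective, which proves (1). The expression for the value of a copy then gives (2).

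## 1 INTRODUCTION

Markov logic networks (Domingos and Lowd 2009) describe large probabilistic models by a few weighted first-order formulas. Lifted inference uses the resulting repetition to avoid working with the full ground model. For MAP inference, an effective approach is to show in advance that some optimal assignment is constant on large groups of atoms. It underlies the uniform assignment reduction of Apsel and Brafman (2012), the treatment of non-shared models by Sarkhel et al. (2014), and the single occurrence rule of Mittal et al. (2014).

In marginal-MAP (MMAP) inference, some atoms are summed out before the others are maximized. The sum couples parts of the model that MAP inference could optimize separately. Sharma et al. (2018) nevertheless extended the single occurrence rule to this setting. Their Theorem 1 says that a SOM class admits an *extreme* solution, and their Theorem 2 deduces the *SOM-R rule* for reducing the domain. Their proof rewrites the objective in terms of counts, relaxes the counts to real numbers, and runs an induction whose base case is a second derivative computation. We know of no other proof.

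Our first contribution is a direct proof of their Theorem 1. If the domain has $m$ constants, we show that the value of any assignment is at most the average value of $m$ explicit extreme assignments. Our second contribution is to read off both cases of their Theorem 2 from an equation already obtained in that proof.

The two ingredients are known. The factorization, including the device of dividing some weights by $m$, is that of Sharma et al. It rests on inversion elimination (de Salvo Braz, Amir, and Roth 2005). The averaging step is the argument by which Qi, Xu, and Xu (2013, Theorem 4 and Corollary 2) bound an entry of a completely positive tensor by an average of diagonal entries. Relatedly, Ping, Liu, and Ihler (2015) use Hölder's inequality to bound propositional MMAP. What we add is the observation that averaging applies directly to the factorized objective and makes the rest of the original argument unnecessary. Both ingredients are proved below.

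## 2 BACKGROUND

**Markov Logic:** A Markov logic network (MLN) $M$ is a finite list of pairs $(f_i,w_i)$. Each $w_i$ is a real weight, and each $f_i$ is a Boolean combination of function-free atoms. Each variable $X$ has a finite nonempty domain $\Delta_X$. A *grounding* of a formula replaces every variable by a constant from its domain. The weight of a truth assignment $t$ to the ground atoms is

$$\Phi_M(t)=\prod_i\ \prod_{g\text{ a grounding of }f_i} e^{w_i\,g(t)},$$

where $g(t)$ is $1$ if $t$ satisfies $g$ and $0$ otherwise.

**Marginal MAP (MMAP):** The predicates appearing in $M$ are divided into MAX predicates and SUM predicates. Write $t=(q,s)$, where $q$ assigns the ground MAX atoms and $s$ the ground SUM atoms. An *MMAP solution* is an assignment $q$ that maximizes

$$W_M(q)=\sum_s \Phi_M(q,s).$$

A sum over the assignments to an empty set of atoms has exactly one term.

**Preliminaries:** Our assumptions are those of Sharma et al. The MLN is in normal form: formulas contain no constants, and variables that occupy the same argument position of a predicate have the same domain. Different formulas use different variables. Let $\sim$ be the smallest equivalence relation that relates any two variables occupying the same position of a predicate. The variables of a class $\tilde X$ then share a domain, which we write as $\{x_1,\dots,x_m\}$.

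An *$\tilde X$-position* is a position occupied by some variable of $\tilde X$. By the definition of $\sim$, only variables of $\tilde X$ can occupy it.

## 3 AVERAGING FOR MMAP

### 3.1 Motivation

Consider the following MLN, which we call $M_1$:

$$\begin{aligned}
&w_1:\ \mathit{Outbreak}(Y)\wedge \mathit{Visits}(X,Y)\Rightarrow \mathit{Sick}(X)\\
&w_2:\ \mathit{Outbreak}(V)\Rightarrow \mathit{Alert}(V)\\
&\text{SUM: }\mathit{Outbreak},\mathit{Visits}\qquad \text{MAX: }\mathit{Sick},\mathit{Alert}
\end{aligned}$$

Once the *Outbreak* and *Alert* atoms are fixed, the people in $\Delta_X$ no longer interact. With their visits summed out, each sick person contributes a factor $a$ and each healthy person a factor $b$. The MAP argument would now give everyone the better of the two states. That fails here, because the better state may depend on the *Outbreak* atoms, which are still to be summed over.

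However, we do not need to know which state is better. For two people, $ab\le \frac12(a^2+b^2)$ holds for every assignment to *Outbreak*, so it survives the sum. Hence "one sick, one healthy" is worth at most the average of "both sick" and "both healthy". The general proof is this argument with $m$ factors.

### 3.2 Averaging implies Extreme Solution

The next two definitions and the theorem are due to Sharma et al.

**Definition 1.** (Single Occurrence for MAX) A class $\tilde X$ is *SOM* if (a) no formula contains two distinct variables of $\tilde X$, and (b) some MAX predicate has an $\tilde X$-position.

**Definition 2.** (Extreme Assignment) An assignment $q$ is *extreme* with respect to $\tilde X$ if it gives the same value to any two groundings of a MAX predicate that differ only in $\tilde X$-positions.

**Theorem 1.** *If $\tilde X$ is a SOM class of an MLN $M$, then some MMAP solution of $M$ is extreme with respect to $\tilde X$.*

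Fix $M$ and a SOM class $\tilde X$. We first factorize the objective and then average.

#### 3.2.1 Factorizing the Objective

**Objective:** Write $W_M$ using one factor for each constant $x_j$.

Let *slice $0$* consist of the groundings of the predicates that have no $\tilde X$-position. For $1\le j\le m$, let *slice $j$* consist of those groundings of the other predicates that have $x_j$ in every $\tilde X$-position. We identify slice $j$ with slice $1$ by renaming $x_j$ to $x_1$ in these positions. Write $q_j$ and $s_j$ for the restrictions of $q$ and $s$ to slice $j$. In $M_1$ with $\tilde X=\{X\}$, slice $j\ge1$ consists of $\mathit{Sick}(x_j)$ and the atoms $\mathit{Visits}(x_j,y)$.

If a variable is repeated in an atom, as in $P(X,X)$, then ground atoms such as $P(x_1,x_2)$ lie in no slice. Let $K=2^k$, where $k\ge0$ is the number of ground SUM atoms in no slice.

Form an MLN $N$ from $M$ by restricting the domain of $\tilde X$ to $\{x_1\}$ and dividing by $m$ the weight of each formula that has no variable of $\tilde X$. The ground atoms of $N$ are exactly slices $0$ and $1$. With $u$ and $v$ denoting assignments to the MAX and SUM atoms of slice $1$, put

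$$\Theta(q_0,u,s_0)=\sum_v \Phi_N(q_0,u,s_0,v)>0 .$$

**Lemma 1.** *For every assignment $q$,*

$$W_M(q)=K\sum_{s_0}\prod_{j=1}^m \Theta(q_0,q_j,s_0).\tag{1}$$

*Proof.* We check, one formula at a time, that

$$\Phi_M(q,s)=\prod_{j=1}^m\Phi_N(q_0,q_j,s_0,s_j).$$

- Suppose $f_i$ contains a variable $X\in\tilde X$. By Definition 1(a), $X$ fills every $\tilde X$-position in $f_i$. The groundings with $X=x_j$ therefore involve only slices $0$ and $j$, and after renaming they are exactly the groundings of $f_i$ in $N$. They give the contribution of $f_i$ to the $j$-th factor.
- Suppose $f_i$ contains no such variable. Each of its groundings involves only slice $0$. It appears once on the left with weight $w_i$, and $m$ times on the right with weight $w_i/m$.

Now sum the identity over $s$. Atoms in no slice do not affect the right side, so summing over them gives the factor $K$. For $j\ge1$, the assignment $s_j$ occurs only in the $j$-th factor. By distributivity, the sum over $s_j$ moves onto that factor and turns it into $\Theta(q_0,q_j,s_0)$. ∎

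#### 3.2.2 Averaging over the Constants

**Objective:** Bound $W_M(q)$ by an average over extreme assignments.

Each MAX assignment $(q_0,u)$ of $N$ extends to exactly one extreme assignment $E(q_0,u)$ of $M$: an atom takes the value of the atom obtained by writing $x_1$ in all its $\tilde X$-positions. Every extreme assignment arises in this way. Slices $1,\dots,m$ of $E(q_0,u)$ all equal $u$, so (1) gives

$$W_M\big(E(q_0,u)\big)=K\sum_{s_0}\Theta(q_0,u,s_0)^m.\tag{2}$$

We use the inequality of arithmetic and geometric means (AM–GM) in the form

$$\prod_{j=1}^m a_j\le\frac1m\sum_{j=1}^m a_j^m\qquad(a_1,\dots,a_m>0).$$

For completeness, here is Pólya's proof (see Steele 2004, Chapter 2). Add the inequalities $1+\ln y_j\le y_j$ for $y_j=a_j^m/(a_1\cdots a_m)$. The logarithms sum to zero, leaving $m\le\sum_j y_j$.

**Theorem 1 (*Proof*):** Let $q$ be an MMAP solution. Applying (1), AM–GM and (2), in that order,

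$$\begin{aligned}
W_M(q)&=K\sum_{s_0}\prod_{j=1}^m\Theta(q_0,q_j,s_0)\\
&\le K\sum_{s_0}\frac1m\sum_{j=1}^m\Theta(q_0,q_j,s_0)^m\\
&=\frac1m\sum_{j=1}^m W_M\big(E(q_0,q_j)\big).
\end{aligned}$$

No term of this average exceeds the maximum $W_M(q)$, so every term equals it. Thus each extreme assignment $E(q_0,q_j)$ is an MMAP solution. ∎

### 3.3 Reading off the SOM-R Rule

The definitions and the theorem in this subsection are again those of Sharma et al.

**Definition 3.** (SOM-R and the Reduced MLN) A SOM class $\tilde X$ is *SOM-R* if one of the following cases holds. The *reduced MLN* $M^r$ is obtained by restricting the domain of $\tilde X$ to $\{x_1\}$ and changing weights as indicated.

- CASE 1: Every SUM predicate has an $\tilde X$-position. Divide by $m$ the weight of each formula without a variable of $\tilde X$.
- CASE 2: No SUM predicate has an $\tilde X$-position. Multiply by $m$ the weight of each formula with a variable of $\tilde X$.

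**Theorem 2.** (SOM-R Rule) *Let $\tilde X$ be a SOM-R class. An assignment $q^r=(q_0,u)$ is an MMAP solution of $M^r$ if and only if $E(q^r)$ is an MMAP solution of $M$.*

*Proof.* In Case 1, $s_0$ is empty and $M^r=N$, so $\Theta=W_{M^r}$. Equation (2) reads

$$W_M(E(q^r))=K\,W_{M^r}(q^r)^m.$$

In Case 2, all SUM atoms lie in slice $0$, so $K=1$ and $\Theta=\Phi_N$. Every weight of $M^r$ is $m$ times the corresponding weight of $N$, so $\Phi_{M^r}=\Theta^m$. Equation (2) reads

$$W_M(E(q^r))=W_{M^r}(q^r).$$

In both cases, $q^r$ maximizes $W_{M^r}$ exactly when $E(q^r)$ maximizes $W_M$ among extreme assignments. By Theorem 1, the maximum among extreme assignments is the overall maximum. ∎

Theorem 1 and equation (2) also explain where the two cases come from.

**Corollary 1.** *For every SOM class, whether or not it is SOM-R,*

$$\max_q W_M(q)=K\max_{q_0,u}\ \sum_{s_0}\Big(\sum_v\Phi_N(q_0,u,s_0,v)\Big)^m .$$

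The outer sum is absent in Case 1, and the inner sum is absent in Case 2.

## 4 COMPARISON WITH THE ORIGINAL PROOF

Sharma et al. prove the two theorems through eight lemmas in the main text and two auxiliary lemmas in the supplement. The table shows what becomes of each step.

| Step in Sharma et al. (2018) | In this proof |
|---|---|
| Ground all other classes (their Lemma 1) | Replaced by grouping the atoms into slices |
| Eliminate propositional MAX predicates (Lemmas 0 and 2) | Not needed |
| Factorize by inversion elimination (Lemma 3) | Kept, as our Lemma 1 |
| Pass to counts and transfer extremality (Lemmas 4 and 5) | Not needed |
| Relax the counts, differentiate twice, and induct on the number of counts (Lemma 6 and its base case) | One application of AM–GM |
| Match extreme and reduced assignments (Lemma 7) | The map $E$, already used for Theorem 1 |
| Recompute the objective in each SOM-R case (Lemma 8) | Two special cases of equation (2) |

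Both proofs ultimately depend on convexity. The saving comes from applying it to the $m$ factors directly, where it produces the extreme solutions explicitly.

No hypothesis has been added. Weights may have either sign, predicates may have any arity and may recur in a formula, and the other classes are unrestricted. Condition (b) of Definition 1 is never used. The conclusion is also slightly stronger than Theorem 1: copying *any* slice $j\ge1$ of *any* solution gives a solution.

## 5 CONCLUSION

We have derived the extreme solution theorem and the SOM-R rule from one factorization and one averaging step. The reduced MLN is the same as that of Sharma et al., so the rule is applied exactly as before. Corollary 1 expresses the optimum over a one-constant domain even when the class is not SOM-R. A direction for future work is to combine this nested sum with the other lifting rules in an MMAP solver.

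## References

Apsel, U., and Brafman, R. I. 2012. Exploiting uniform assignments in first-order MPE. In *Proc. of UAI-12*. arXiv:1210.4845.

de Salvo Braz, R.; Amir, E.; and Roth, D. 2005. Lifted first-order probabilistic inference. In *Proc. of IJCAI-05*.

Domingos, P., and Lowd, D. 2009. *Markov Logic: An Interface Layer for Artificial Intelligence*. Morgan & Claypool.

Mittal, H.; Goyal, P.; Gogate, V.; and Singla, P. 2014. New rules for domain independent lifted MAP inference. In *Proc. of NIPS-14*.

Ping, W.; Liu, Q.; and Ihler, A. 2015. Decomposition bounds for marginal MAP. In *Proc. of NIPS-15*. arXiv:1511.02619.

Qi, L.; Xu, C.; and Xu, Y. 2013. Nonnegative tensor factorization, completely positive tensors and an hierarchical elimination algorithm. arXiv:1305.5344.

Sarkhel, S.; Venugopal, D.; Singla, P.; and Gogate, V. 2014. Lifted MAP inference for Markov logic networks. In *Proc. of AISTATS-14*, 859–867.

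Sharma, V.; Sheikh, N. A.; Mittal, H.; Gogate, V.; and Singla, P. 2018. Lifted marginal MAP inference. In *Proc. of UAI-18*. arXiv:1807.00589.

Steele, J. M. 2004. *The Cauchy–Schwarz Master Class*. Cambridge University Press.
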